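# Unwinding Indistinguishability

Claude

*Autonomous unpublished manuscript*

### Bana–Comon Derivations for Bounded Protocols Yield Straight-Line Reductions

**Abstract.** The rules of the Bana–Comon logic, including the decidable set studied by Koutsos, may call the attacker on several incompatible histories. A quantum attacker cannot be used in this way, and the post-quantum version of the logic restricts proofs accordingly. We show that no such restriction is needed for bounded protocols with classical messages. Every derivation of a protocol equivalence yields straight-line reductions with a linear loss. This holds for Koutsos's system, with plaintext lengths fixed by the security parameter, and for an extension with transitivity and equational reasoning. The protocol is therefore post-quantum secure whenever the assumptions are.

Classical validity gives no such guarantee. Assuming one-shot signatures and perfectly correct post-quantum IND-CCA₂ encryption, we exhibit a classically valid equivalence with a quantum attack. Finally, we consider black-box reductions with a fixed polynomial number of queries, for $k$-round games in which aborting gains nothing. If such a reduction turns advantage $\varepsilon$ into $\varepsilon^\gamma/\mathrm{poly}$ with $\gamma<2^k/(2^k-1)$, it lifts to quantum attackers. This threshold is exact if one-shot signatures exist.

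## I. Introduction

When a protocol moves to post-quantum primitives, its security proof must move with it. Strengthening the assumptions is not always enough. A classical reduction may *rewind* the attacker, running it twice from the same state, and quantum states cannot be copied. Some schemes have both a classical proof from a post-quantum assumption and a quantum attack [8]. Reductions that run the attacker once, called *straight-line*, avoid the problem.

In the logic of Bana and Comon [2], an attacker message is a term $g(\phi)$, where $\phi$ lists the messages seen so far. Koutsos [1] proved that derivability is decidable for a set $\mathsf{Ax}$ of rules covering IND-CCA₂ encryption, and interpreted these rules as game transformations.

These transformations rewind. Rewriting pulls conditionals out of attacker calls, function application exposes both branches, and case studies use conditionals that the protocol never evaluates. An intermediate game may thus contain the attacker's answers to two different messages of the same round.

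*a) Restricting the Proofs:* Cremers, Fontaine and Jacomme [4] obtained a post-quantum version of the logic by interpreting terms with one interactive attacker and imposing syntactic conditions along the proof. This says nothing about derivations that violate the conditions, and Koutsos's procedure makes no attempt to respect them. We ask:

> Can a derivation that rewinds the attacker prove a protocol equivalence that a quantum attacker breaks?

*b) Contributions:* The answer is no, provided the assumptions resist quantum adversaries. We prove three results.

1. **Derivations are post-quantum (Theorem 1).** From any derivation of an equivalence between bounded protocols, we obtain classical straight-line reductions. The advantage of any attacker is at most a constant times the sum of their advantages, plus a negligible term. Only the conclusion has to describe a protocol, and intermediate formulas are arbitrary.
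2. **Valid formulas need not be (Theorem 2).** We give a four-round equivalence, in Koutsos's signature, that holds in every classical model with IND-CCA₂ encryption. Assuming one-shot signatures and perfectly correct post-quantum IND-CCA₂ encryption, a quantum attacker breaks it for some post-quantum IND-CCA₂ scheme.
3. **The boundary is an exponent (Theorem 3).** Consider $k$-round games in which aborting gains nothing. Every black-box reduction with a fixed polynomial query bound and a loss exponent below $2^k/(2^k-1)$ lifts to quantum attackers, however it rewinds. If one-shot signatures exist, this fails at that exponent. With unboundedly many rounds, it then fails even for a linear loss.

*c) Scope and Limitations:* Messages and oracle queries are classical, so we do not treat the quantum random oracle model. As in [1], the number of rounds is bounded. The constant in Theorem 1 depends on the derivation, and our bound on it is at least exponential in the number of rounds. Section III states how we read the side-conditions of Koutsos's $\mathsf{CCA2}$ axioms. In particular, their plaintext lengths depend only on the security parameter.

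*d) Applications:* Koutsos's decision procedure can be used unchanged to certify post-quantum equivalences. A classical proof that uses the rules of Section III need not be checked for rewinding.

*e) Outline:* Sections II and III present the logic and the axioms. Section IV states the main result, which is proved in Sections V and VI. Section VII gives the counterexample, and Section VIII treats arbitrary reductions. Related works are discussed in Section IX.

## II. The Logic

*a) Terms:* Ground terms are built from names, adversarial symbols and protocol symbols. The protocol symbols include $\langle\_,\_\rangle$, $\pi_1$, $\pi_2$, $\mathsf{pk}$, $\mathsf{sk}$, encryption $\{\_\}_{\_}^{\_}$, $\mathsf{dec}$, $\mathsf{zero}$, $\mathsf{eq}$, $\mathsf{true}$, $\mathsf{false}$ and the conditional.

An *implementation* interprets each protocol symbol by a deterministic polynomial-time algorithm, which also receives $1^\eta$. Booleans, equality and the conditional have their usual meaning, and $\mathsf{zero}(x)=0^{|x|}$. We require, for all strings,

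$$\pi_i(\langle x_1,x_2\rangle)=x_i,\qquad \mathsf{dec}(\{x\}_{\mathsf{pk}(y)}^{z},\mathsf{sk}(y))=x. \tag{1}$$

Names denote independent uniform strings of $\eta$ bits.

A *classical computational model* also interprets the adversarial symbols, as polynomial-time algorithms sharing a random tape. It satisfies $\vec u\sim\vec v$ if every classical polynomial-time distinguisher with access to this tape has negligible advantage.

*b) Protocols:* Fix $k\ge1$. An *attacker* is an interactive machine with classical messages and possibly quantum memory. It sends an opening message $a_0$. In round $i=1,\dots,k$, it receives $m_i$ and answers $a_i$. It *accepts* if $a_k=1$.

We read $a_j$ as a record with a field for each adversarial symbol of arity $j$. A Boolean symbol has a one-bit field, and missing or malformed fields are read as $0$.

**Definition 1.** A *$k$-round frame* is a sequence $P=t_1,\dots,t_k$ of ground terms such that every subterm of $t_i$ headed by an adversarial symbol $f$ has the form $f(t_1,\dots,t_j)$ with $0\le j<i$.

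Frames are how the logic represents bounded protocols after folding [2]. A frame interacts with an attacker by drawing its names and sending the value of $t_i$ in round $i$. Here $f(t_1,\dots,t_j)$ is the field $f$ of $a_j$. We write $\mathrm{Adv}_{P,Q}(\mathcal A)$ for the absolute difference between the probabilities that $\mathcal A$ accepts with $P$ and with $Q$.

*c) Strategies:* A *node* is a sequence of at most $k$ strings. The empty node is $\varnothing$, and $\nu^-$ is the parent of $\nu$, obtained by deleting its last string. A *strategy* is a function $\sigma$ from nodes to strings.

A strategy and a choice of names give a value to every ground term. For an adversarial symbol $f$, we take $f(x_1,\dots,x_j)$ to be the field $f$ of $\sigma(x_1,\dots,x_j)$ if $j\le k$, and $0$ otherwise.

**Lemma 1.** *For every attacker $\mathcal A$ and every $\eta$, there is a random strategy $\sigma_{\mathcal A}$ with the following property. The view of a classical party that interacts once with $\mathcal A$ is distributed as if each answer $a_i$ were $\sigma_{\mathcal A}(m_1,\dots,m_i)$.*

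*Proof.* This is the usual passage from behavioural to mixed strategies [15]. Draw the values by increasing length, with fresh randomness at each node. The value at $\nu$ follows the conditional law of the answer of $\mathcal A$, given the messages $\nu$ and given that its earlier answers were the values drawn at the proper prefixes of $\nu$. Each transcript then has the same probability in both experiments. ∎

Sampling $\sigma_{\mathcal A}$ along one path is as easy as running $\mathcal A$. Sampling it at two siblings may be infeasible.

## III. Axioms

We fix an implementation. We describe Koutsos's system $\mathsf{Ax}$ and a larger system $\mathsf{Ax}^+$.

### A. Structural Axioms

The rules $\mathsf{Perm}$, $\mathsf{Restr}$ and $\mathsf{Dup}$ permute, drop and duplicate components on both sides, and $\mathsf{Sym}$ exchanges the sides.

The rule $R$ rewrites terms using (1), $\mathsf{eq}(x,x)=\mathsf{true}$, and the laws of the conditional. These laws allow tests to be reordered and function symbols, including adversarial ones, to be distributed over a conditional. Our proofs use only that $R$-equal terms have the same value under every strategy.

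The remaining two structural rules of $\mathsf{Ax}$ are

$$\frac{\vec u,\vec w\sim\vec u',\vec w'}{f(\vec u),\vec w\sim f(\vec u'),\vec w'}\ \mathsf{FA}$$

$$\frac{\vec w,b,(u_i)_i\sim\vec w',b',(u'_i)_i\qquad \vec w,b,(v_i)_i\sim\vec w',b',(v'_i)_i}{\vec w,(\mathsf{if}\ b\ \mathsf{then}\ u_i\ \mathsf{else}\ v_i)_i\sim\vec w',(\mathsf{if}\ b'\ \mathsf{then}\ u'_i\ \mathsf{else}\ v'_i)_i}\ \mathsf{CS}$$

In $\mathsf{Ax}$, the symbol $f$ is not $\mathsf{zero}$, and $b,b'$ contain no conditional. The system $\mathsf{Ax}^+$ drops both restrictions and adds the following, in the style of [2], [3].

- $\mathsf{Trans}$: from $\vec u\sim\vec w$ and $\vec w\sim\vec v$, infer $\vec u\sim\vec v$.
- $\mathsf{Eq}$: from $\mathsf{eq}(s,t)\sim\mathsf{true}$ and $\vec u[t]\sim\vec v$, infer $\vec u[s]\sim\vec v$.
- $\mathsf{Ind}$: from $\vec u\sim\vec v$, infer $n,\vec u\sim n',\vec v$, for names $n$ not in $\vec u$ and $n'$ not in $\vec v$.
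- $\mathsf{Fresh}$: $\mathsf{eq}(n,t)\sim\mathsf{false}$, for a name $n$ not in $t$.
- $\mathsf{Same}$: $\vec u\sim\vec v$, whenever both sides have the same distribution under every strategy, for every $\eta$.

The last schema covers renaming of names, and replacement of equals under an equality test.

### B. Cryptographic Assumptions

An *assumption* $H$ is a pair $(H_0,H_1)$ of classical polynomial-time challengers. The advantage $\mathrm{Adv}_H$ of an adversary is the absolute difference between its probabilities of outputting $1$ with each of them.

Our main example is multi-user IND-CCA₂. For each key, the adversary gets the public key, a left-right encryption oracle for plaintexts of equal length, and a decryption oracle that refuses the challenges made under that key. The reduction to a single key and challenge is straight-line [16].

*a) The $\mathsf{CCA2}$ Axioms:* We describe the schema of [1, App. B] by its evaluation. An instance has a set of key names and a sequence of *handles*. Each encryption handle $x$ has its own randomness name $r_x$. A *public context* is a term over earlier handles in which no $r_x$ occurs, and in which key names occur only as $\mathsf{pk}(\kappa)$.

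- An *encryption handle* $x$ has value $\{u_x\}_{\mathsf{pk}(\kappa)}^{r_x}$ on side 0 and $\{v_x\}_{\mathsf{pk}(\kappa)}^{r_x}$ on side 1, where $u_x,v_x$ are public contexts.
- A *decryption handle* $x$ has a public context $w_x$ and a set $\Gamma_x$ of *guards*, which are earlier encryption handles under its key $\kappa$. Its value is $\mathsf{zero}(\mathsf{dec}(w_x,\mathsf{sk}(\kappa)))$ if $w_x$ equals a guard, and $\mathsf{dec}(w_x,\mathsf{sk}(\kappa))$ otherwise.

The axiom states that a list of public contexts on side 0 is indistinguishable from the same list on side 1, up to renaming. There are two side-conditions, required for every strategy.

- **(L)** Both plaintexts of an encryption handle $x$ always have length $\ell_x(\eta)$, where $\ell_x$ is efficiently computable and polynomially bounded.
- **(G)** Let side 2 be the evaluation in which each encryption handle $x$ encrypts $0^{\ell_x}$. If $y\notin\Gamma_x$ is an earlier encryption handle under the key of a decryption handle $x$, then the value of $w_x$ on side 2 does not depend on $r_y$.

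*Remark 1.* Koutsos leaves the treatment of lengths to the user, and (L) is what his worked length system certifies. He omits the guard $y$ if $r_y$ disappears after replacing plaintexts by a dummy and normalizing. We read the dummy for $x$ as a constant denoting $0^{\ell_x}$, so that his test implies (G). Throughout, $\mathsf{Ax}$ denotes his system under this reading.

*b) Other Assumptions:* The system $\mathsf{Ax}^+$ has one more schema. Below, "boundedly many" means at most a constant independent of $\eta$.

- $\mathsf{Red}_H$: $\vec u_0\sim\vec u_1$, whenever some efficient classical machine $\mathcal B$, making boundedly many queries to a strategy, has the following property. For every $\sigma$ and $\beta$, the output of $\mathcal B^\sigma$ interacting with $H_\beta$ is distributed as $\vec u_\beta$ under $\sigma$.

The machine $\mathcal B$ may rewind freely.

## IV. Main Result and Difficulties

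A machine $\mathcal S$ is *straight-line* if $\mathcal S^{\mathcal A}$ runs a single copy of $\mathcal A$, only forwards, and only through its messages.

**Theorem 1 (Main Result).** *Fix an implementation whose encryption is classically IND-CPA. Let $P,Q$ be $k$-round frames, and suppose that $P\sim Q$ is derivable in $\mathsf{Ax}^+$. There are a constant $C$, a negligible function $\mu$, and efficient classical straight-line machines $\mathcal S_1,\dots,\mathcal S_n$ such that, for every attacker $\mathcal A$ and every $\eta$,*

$$\mathrm{Adv}_{P,Q}(\mathcal A)\le C\sum_{i=1}^n\mathrm{Adv}_{H^i}(\mathcal S_i^{\mathcal A})+\mu(\eta). \tag{2}$$

*Each $H^i$ is an assumption used in the derivation.*

Here $\mathcal A$ is arbitrary. It may, for instance, hold quantum advice, of which one copy suffices.

**Corollary 1.** *If the encryption is IND-CCA₂ against quantum polynomial-time adversaries making classical queries, then frames proved equivalent in $\mathsf{Ax}$ are indistinguishable for quantum polynomial-time attackers.*

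*a) Rewinding in Derivations:* The reduction read directly from a derivation need not be straight-line.

**Example 1.** Let $a(n)\equiv\mathsf{eq}(\pi_1(n),\pi_2(n))$. Let $f,g$ be unary adversarial symbols, with $f$ Boolean. Put

$$\begin{aligned}
b&\equiv\mathsf{if}\ a(n_1)\ \mathsf{then}\ (\mathsf{if}\ a(n_2)\ \mathsf{then}\ \mathsf{true}\ \mathsf{else}\ \mathsf{false})\ \mathsf{else}\ \mathsf{false},\\
t[x]&\equiv\mathsf{if}\ b\ \mathsf{then}\ x\ \mathsf{else}\ g(b).
\end{aligned}$$

Consider the equivalence of frames

$$b,\ t[\mathsf{if}\ f(b)\ \mathsf{then}\ n_1\ \mathsf{else}\ n_2]\ \sim\ b,\ t[n_1].$$

We would like to split on $f(b)$, but $\mathsf{Ax}$ forbids this, since $f(b)$ contains a conditional. Instead we use $R$ and split on $f(\mathsf{true})$. The premises are

$$b,f(\mathsf{true}),t[n_i]\ \sim\ b,f(\mathsf{true}),t[n_1]\qquad(i=1,2),$$

and both follow by $R$ and renaming. When $b$ is false, they contain the attacker's answers to both $\mathsf{true}$ and $\mathsf{false}$.

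*b) Proof Sketch:* We decompose the attacker into a *signed* combination of attackers that answer along one path only. Each part can be simulated without rewinding, and on frames the combination gives the true acceptance probability. Rules that express linear identities, such as $\mathsf{CS}$, are unaffected by the signs.

The difficulty is that $\mathsf{Eq}$ and the omitted guards rely on positivity: two games are close if they agree outside an unlikely event. This fails for signed weights, which can cancel. We recover it by keeping the parts of different depths separate and arguing by induction on the depth.

## V. Decomposing the Attacker

### A. Single-Path Differences

Fix a string $\bot\ne1$. The strategy $\sigma|\nu$ agrees with $\sigma$ on the prefixes of $\nu$, including $\varnothing$ and $\nu$, and equals $\bot$ elsewhere. For a real function $F$ on strategies, put

$$\Delta_0F(\sigma)=F(\sigma|\varnothing),\qquad \Delta_dF(\sigma)=\sum_{|\nu|=d}\big(F(\sigma|\nu)-F(\sigma|\nu^-)\big)\quad(1\le d\le k).$$

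**Definition 2.** An *observation* is a bounded real quantity $X(\rho,\sigma)$, computed deterministically from $\eta$ and random data $\rho$ with at most $q$ queries to $\sigma$, for some constant $q\ge1$. Its *mean* is $\overline X(\sigma)=\mathbb E_\rho X(\rho,\sigma)$.

The data $\rho$ consists of names and coins, and is independent of $\sigma$. By increasing $q$, we always arrange that the proper prefixes of a node are queried before the node.

Given $\rho$ and $\sigma$, let $T_0=\{\varnothing\}$. For $d\ge1$, let $T_d$ be the set of nodes $\nu$ of length $d$ that are queried in the run on $\sigma|\nu^-$.

**Lemma 2.** *For $d\ge1$, the parent of a node of $T_d$ lies in $T_{d-1}$, and each node has at most $q$ children in $T_d$. Hence $|T_d|\le q^d$. The series $\Delta_d\overline X(\sigma)$ converges absolutely, and*

$$\Delta_d\overline X(\sigma)=\mathbb E_\rho\sum_{\nu\in T_d}\big(X(\rho,\sigma|\nu)-X(\rho,\sigma|\nu^-)\big). \tag{3}$$

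*Proof.* The strategies $\sigma|\nu$ and $\sigma|\nu^-$ differ at most at $\nu$, so the two runs agree until $\nu$ is queried. Thus $\nu\in T_d$ exactly when the run on $\sigma|\nu$ queries $\nu$. For $\nu\notin T_d$, the two outputs are equal.

If $\nu\in T_d$, the run on $\sigma|\nu^-$ queries the prefix $\nu^-$, so $\nu^-\in T_{d-1}$. All children of $\nu^-$ in $T_d$ are queried in that one run, so there are at most $q$ of them. The last two claims follow by Fubini's theorem, since $X$ is bounded. ∎

The left side of (3) depends only on the function $\overline X$. We may therefore use any convenient algorithm to compute it. On linear combinations of means, define the seminorm

$$\|F\|_{\mathcal A}=\sum_{d=0}^k\big|\,\mathbb E\,\Delta_dF(\sigma_{\mathcal A})\,\big|.$$

### B. Key Properties

For a frame $P$, let $X_P(\rho,\sigma)$ be $1$ if $\sigma(m_1,\dots,m_k)=1$, and $0$ otherwise. Here $m_1,\dots,m_k$ are the values of $P$ under $\rho$ and $\sigma$.

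**Lemma 3 (Frames).** *For $k$-round frames $P,Q$, we have $\mathrm{Adv}_{P,Q}(\mathcal A)\le\|\overline X_P-\overline X_Q\|_{\mathcal A}$.*

*Proof.* Fix $\rho$, $\sigma$ and a node $\nu$ of length $k$. The strategy $\sigma|\nu^-$ is $\bot$ on all nodes of length $k$, so $X_P(\rho,\sigma|\nu^-)=0$. Also, $X_P(\rho,\sigma|\nu)=1$ exactly when $\sigma(\nu)=1$ and $P$ evaluates to $\nu$ under $\sigma|\nu$.

In a frame, $m_i$ depends only on $\rho$ and the answers at the prefixes of $(m_1,\dots,m_{i-1})$. By induction on $i$, the frame evaluates to $\nu$ under $\sigma|\nu$ exactly when it does so under $\sigma$. Summing over $\nu$ gives $\Delta_k\overline X_P=\overline X_P$.

By Lemma 1, $\mathbb E\,\overline X_P(\sigma_{\mathcal A})$ is the probability that $\mathcal A$ accepts with $P$. The same holds for $Q$. ∎

**Lemma 4 (Unwinding).** *Let $\mathcal B$ be an efficient classical machine that makes at most $q$ queries to a strategy and outputs a bit. Let $X_\beta$ be its output when it interacts with $H_\beta$. There are efficient classical straight-line machines $\mathcal S_0,\dots,\mathcal S_k$ such that, for every $\mathcal A$,*

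$$\|\overline X_0-\overline X_1\|_{\mathcal A}\le\sum_{d=0}^k2q^d\,\mathrm{Adv}_H(\mathcal S_d^{\mathcal A}).$$

*Proof.* Each $\mathcal S_d$ runs $\mathcal B$, relays its exchanges with the challenger, and answers the query $\varnothing$ with the opening message of $\mathcal A$.

The machine $\mathcal S_0$ answers all other queries with $\bot$ and returns the bit of $\mathcal B$. With $H_\beta$, it outputs $1$ with probability $\mathbb E\,\Delta_0\overline X_\beta(\sigma_{\mathcal A})$.

For $d\ge1$, the machine $\mathcal S_d$ draws $i_1,\dots,i_d\in\{1,\dots,q\}$ and a bit $e$, all uniformly. (We may take $q$ to be a power of two when choosing the query bound.) Starting from $\nu_0=\varnothing$, it *selects* as $\nu_j$ the $i_j$-th distinct child of $\nu_{j-1}$ queried by $\mathcal B$, for $j\le d$. It answers queries as follows.

- When $\nu_j$ is first queried, it sends the last message of $\nu_j$ to $\mathcal A$ and returns the answer. If $j=d$ and $e=1$, it returns $\bot$ instead.
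- A repeated query gets its earlier answer.
- Every other query gets $\bot$.

Let $z=1$ if $\nu_d$ was selected and $\mathcal B$ output $1$, and $z=0$ otherwise. The machine outputs $z\oplus e$. It is straight-line, so by Lemma 1 we may replace $\mathcal A$ by $\sigma=\sigma_{\mathcal A}$.

Fix $\beta$, $\sigma$, $e$ and the coins $\rho$ of $\mathcal B$ and the challenger. A node is selected at its first query or never. So if $\nu_d=\nu$ is selected, the whole run is the run on $\sigma|\nu$ when $e=0$, and on $\sigma|\nu^-$ when $e=1$. In particular $\nu\in T_d$.

Conversely, each $\nu\in T_d$ is selected by exactly one tuple of indices. This tuple lists the ranks of the nonempty prefixes of $\nu$ among their queried siblings, in the run on $\sigma|\nu^-$. By (3),

$$\Pr[\mathcal S_d^{\mathcal A}\text{ outputs }1\text{ with }H_\beta]=\frac12+\frac{\mathbb E\,\Delta_d\overline X_\beta(\sigma_{\mathcal A})}{2q^d}.$$

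Subtracting the two values of $\beta$ and summing over $d$ proves the lemma. ∎

The next lemma restores positivity. Write $c_q=2(k+1)q^k$.

**Lemma 5 (Domination).** *Let $X,Y$ be observations that can be computed together with $q$ queries. If $|X|\le Y$ for all $\rho$ and $\sigma$, then $\|\overline X\|_{\mathcal A}\le c_q\|\overline Y\|_{\mathcal A}$.*

*Proof.* Use the sets $T_d$ of the joint algorithm, and take expectations over $\rho$ and $\sigma=\sigma_{\mathcal A}$. Put

$$s_d=\mathbb E\sum_{\nu\in T_d}Y(\rho,\sigma|\nu).$$

Since $Y\ge0$, Lemma 2 gives $\mathbb E\sum_{\nu\in T_d}Y(\rho,\sigma|\nu^-)\le q\,s_{d-1}$. Hence, by (3),

$$s_0=\mathbb E\,\Delta_0\overline Y,\qquad s_d\le|\mathbb E\,\Delta_d\overline Y|+q\,s_{d-1}.$$

It follows that

$$s_d\le\sum_{j\le d}q^{d-j}|\mathbb E\,\Delta_j\overline Y|\le q^d\|\overline Y\|_{\mathcal A}.$$

Now $|X|\le Y$ gives $|\mathbb E\,\Delta_0\overline X|\le s_0$ and, for $d\ge1$,

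$$|\mathbb E\,\Delta_d\overline X|\le s_d+q\,s_{d-1}\le2q^d\|\overline Y\|_{\mathcal A}.$$

Sum over $d$. ∎

**Lemma 6 (Guessing).** *Write $\rho=(\rho',r)$, where $r$ is a name. Let $U$ be a string computed from $\rho'$ with $q$ queries to $\sigma$, and let $V$ be a string computed from $\rho$ alone. Put $\lambda(\rho')=\max_v\Pr_r[V=v]$. If $X$ is the indicator of $U=V$, then $\|\overline X\|_{\mathcal A}\le c_q\,\mathbb E\lambda$.*

*Proof.* The sets $T_d$ do not depend on $r$. Fix $\rho'$ and $\sigma$. The sum in (3) has at most $2q^d$ terms, and the average of each over $r$ has absolute value at most $\lambda(\rho')$. The same holds for the single term of $\Delta_0$. ∎

## VI. Soundness of the Rules

Call a linear combination $F$ of means *small* if $\|F\|_{\mathcal A}$ is bounded by an expression like the right side of (2), with data that depend on neither $\mathcal A$ nor $\eta$. Small functions form a vector space. By Lemma 5, if $|X|\le Y$ and $\overline Y$ is small, then $\overline X$ is small.

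A *test* $D$ is an efficient classical probabilistic machine that receives a vector of strings, makes boundedly many queries to $\sigma$, and outputs a bit. We write $D[\vec u]$ for the observation that evaluates $\vec u$ and applies $D$.

**Definition 3.** We write $\vec u\approx\vec v$ if $\overline{D[\vec u]}-\overline{D[\vec v]}$ is small for every test $D$.

**Proposition 1.** *All rules of $\mathsf{Ax}^+$ other than $\mathsf{CCA2}$ are sound for $\approx$.*

*Proof.* The rules $\mathsf{Sym}$ and $\mathsf{Trans}$ hold because small functions form a vector space. Rewriting by $R$ leaves the means unchanged, and in $\mathsf{Same}$ the two means are equal.

For $\mathsf{Perm}$, $\mathsf{Restr}$, $\mathsf{Dup}$, $\mathsf{FA}$ and $\mathsf{Ind}$, a test for the conclusion gives a test for the premise with the same two means. The new test first permutes, drops, duplicates, applies $f$, or adds a random string. If $f$ is adversarial, this costs at most $k+1$ further queries.

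For $\mathsf{CS}$, given $D$, define the tests

$$D_1(\vec w,b,\vec x)=b\cdot D(\vec w,\vec x),\qquad D_0(\vec w,b,\vec x)=(1-b)\cdot D(\vec w,\vec x).$$

On each side, the mean of $D$ on the conclusion is the mean of $D_1$ on the first premise plus the mean of $D_0$ on the second.

For $\mathsf{Eq}$, let $Y$ be the indicator of $s\ne t$. Applying the negation test to $\mathsf{eq}(s,t)\approx\mathsf{true}$ shows that $\overline Y$ is small. Since $|D[\vec u[s]]-D[\vec u[t]]|\le Y$, we get $\vec u[s]\approx\vec u[t]$. We conclude by transitivity.

For $\mathsf{Fresh}$, the indicator $Y$ of $t=n$ has a small mean, by Lemma 6 with $\lambda=2^{-\eta}$. Moreover $|D[\mathsf{eq}(n,t)]-D[\mathsf{false}]|\le Y$.

For $\mathsf{Red}_H$, apply Lemma 4 to $\mathcal B$ followed by $D$. ∎

**Proposition 2.** *If the encryption is classically IND-CPA, every $\mathsf{CCA2}$ axiom holds for $\approx$.*

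*Proof.* Renaming does not change means, so we ignore it. Fix a test $D$. For $s\in\{0,1\}$, let $X_s$ be its output on side $s$.

For $s\in\{0,1,2\}$, the *fully guarded* evaluation of side $s$ makes two changes. It guards each decryption by all earlier encryptions under its key, and it pads or truncates the plaintext of each handle $y$ to length $\ell_y$. Let $X'_s$ be the output of $D$ on this evaluation.

Call $(x,y)$ an *omitted pair* if $x$ is a decryption handle, $y\notin\Gamma_x$ is an earlier encryption handle under the same key, and $\ell_y(\eta)\ge1$. Let $Y_s$ be the indicator that $w_x=y$ for some omitted pair, in the fully guarded evaluation of side $s$.

The original and fully guarded evaluations agree until such an equality occurs. Indeed, padding has no effect by (L), and guarding an encryption of the empty string has no effect by (1). Hence

$$|X_s-X'_s|\le Y_s\qquad(s=0,1). \tag{4}$$

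For any two sides $s,s'$, an IND-CCA₂ adversary with access to $\sigma$ can perform the fully guarded evaluation of side $s$ when $\beta=0$, and of side $s'$ when $\beta=1$. It proceeds as follows.

- It evaluates public contexts itself.
- At an encryption, it computes both padded plaintexts from its current handle values and submits them.
- At a decryption, it uses $0^{\ell_y}$ if the argument equals a challenge $y$ under that key, and calls the oracle otherwise.

It can then output either the bit of $D$ or the indicator above. By Lemma 4, the functions

$$\overline{X'_0}-\overline{X'_1},\qquad\overline Y_0-\overline Y_2,\qquad\overline Y_1-\overline Y_2 \tag{5}$$

are small.

It remains to bound $Y_2$. For an omitted pair, let $W_{x,y}$ be the indicator that $w_x=\{0^{\ell_y}\}_{\mathsf{pk}(\kappa)}^{r_y}$ in the original evaluation of side 2. Considering the first such equality gives $Y_2\le\sum W_{x,y}$.

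By (G), we can compute $w_x$ with $r_y$ set to $0^\eta$. So Lemma 6 applies to $W_{x,y}$, with

$$\lambda(\kappa)=\max_v\Pr_r\big[\{0^{\ell_y}\}_{\mathsf{pk}(\kappa)}^{r}=v\big].$$

Consider the classical adversary that submits $(0^{\ell_y},1^{\ell_y})$ and compares the challenge with its own encryption of $0^{\ell_y}$. When $\beta=0$, they are equal with probability at least $\mathbb E\lambda^2\ge(\mathbb E\lambda)^2$. When $\beta=1$, they are never equal, by (1). Thus $\mathbb E\lambda$ is negligible.

So each $\overline W_{x,y}$ is small, and $\overline Y_2$ is small by domination. By (5), so are $\overline Y_0$ and $\overline Y_1$. By (4) and (5), so is $\overline X_0-\overline X_1$. ∎

*Proof of Theorem 1.* By induction on the derivation, Propositions 1 and 2 give $P\approx Q$. Take the test that, on input $(m_1,\dots,m_k)$, checks whether $\sigma(m_1,\dots,m_k)=1$. It shows that $\overline X_P-\overline X_Q$ is small, and Lemma 3 gives (2). ∎

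## VII. A Valid Formula with a Quantum Attack

We now show that "derivable" cannot be replaced by "classically valid" in Corollary 1.

A *one-shot signature* scheme [13] has the following components.

- A classical setup produces a string $\mathit{crs}$.
- A quantum algorithm, given $\mathit{crs}$, produces a classical key $\mathit{vk}$ and a quantum signing state.
- With this state, a quantum algorithm produces a classical signature $\tau$ of any one message $m$.
- A classical deterministic verifier accepts $(\mathit{crs},\mathit{vk},m,\tau)$ with overwhelming probability.

Security requires that no quantum polynomial-time adversary, given $\mathit{crs}$, finds valid signatures of two distinct messages under one key, except with negligible probability.

Shmueli and Zhandry [14, Thm. 3] construct such schemes from sub-exponentially secure indistinguishability obfuscation, sub-exponentially secure one-way functions, and LWE with a sub-exponential noise-modulus ratio. By signing bit by bit, with independent keys and a common $\mathit{crs}$, we can sign messages of any polynomially bounded length.

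*a) The Protocol:* Write $\mathsf{com}(x;y,r)\equiv\langle\mathsf{pk}(y),\{x\}_{\mathsf{pk}(y)}^{r}\rangle$. By (1), a string of this form determines $x$. Let $\kappa,\kappa',r$ be names, and put

$$\begin{aligned}
t_1&\equiv\mathsf{pk}(\kappa),\\
c&\equiv\mathsf{dec}\big(g_1(t_1),\langle\mathsf{sk}(\kappa),\mathsf{sk}(\kappa)\rangle\big),\\
t_2&\equiv\mathsf{com}(c;\kappa',r),\\
b_2&\equiv\mathsf{eq}\big(\mathsf{dec}(g_2(t_1,t_2),\mathsf{sk}(\kappa)),\,c\big),\\
t_3&\equiv\mathsf{if}\ b_2\ \mathsf{then}\ \langle\kappa',r\rangle\ \mathsf{else}\ \mathsf{false},\\
b_3&\equiv\mathsf{eq}\big(\mathsf{dec}(g_3(t_1,t_2,t_3),\mathsf{sk}(\kappa)),\,\mathsf{sk}(\kappa)\big),\\
t_4&\equiv\mathsf{if}\ b_2\ \mathsf{then}\ b_3\ \mathsf{else}\ \mathsf{false}.
\end{aligned}$$

The term $c$ decrypts under a malformed key, which gives an unspecified keyed function without enlarging the signature. The protocol commits to $c$. It opens the commitment if the attacker sends a ciphertext that decrypts to $c$, and then asks for one that decrypts to the secret key.

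**Theorem 2.** *Let $P=t_1,t_2,t_3,t_4$ and $Q=t_1,t_2,t_3,\mathsf{false}$.*

1. *The formula $P\sim Q$ holds in every classical computational model with IND-CCA₂ encryption.*
2. *Assume that one-shot signatures exist, and that some encryption scheme satisfying (1) is IND-CCA₂ against quantum adversaries. Then there is an implementation whose encryption is IND-CCA₂ against quantum adversaries, and in which a quantum polynomial-time attacker distinguishes $P$ from $Q$ with overwhelming advantage.*

*Proof of (1).* The frames differ only when $b_2$ and $b_3$ both hold. Let $\varepsilon$ be the probability of this event. Let $\omega$ consist of $\kappa$ and the adversarial tape, so that $\omega$ determines $c$.

A *trial on $x$* draws fresh $\kappa',r$, sets $e=\mathsf{com}(x;\kappa',r)$, and returns

$$\Big(\mathsf{dec}\big(g_2(t_1,e),\mathsf{sk}(\kappa)\big),\ \ \mathsf{dec}\big(g_3(t_1,e,\langle\kappa',r\rangle),\mathsf{sk}(\kappa)\big)\Big).$$

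Given $\omega$, define three probabilities:

- $p$, that a trial on $c$ returns $(c,\mathsf{sk}(\kappa))$;
- $p_1$, that a trial on $c$ has first component $c$;
- $p_0$, that a trial on $0^{|c|}$ has first component $c$.

Then $\mathbb Ep=\varepsilon$ and $p_1\ge p$, so $\mathbb E[p_1p]\ge\varepsilon^2$.

Consider the following IND-CPA adversary. It draws $\omega$ and runs a trial on $c$. It then submits $(0^{|c|},c)$ and forms $e$ from the challenger's key and ciphertext. It outputs $1$ if its trial returned $(c,\mathsf{sk}(\kappa))$ and $g_2(t_1,e)$ decrypts to $c$. Its advantage is $|\mathbb E[p_1p]-\mathbb E[p_0p]|$, which is therefore negligible.

Next, an adversary with $\mathsf{pk}(\kappa)$ and a decryption oracle can draw the adversarial tape and run trials. It guesses $|c|$ among $N(\eta)$ values, for some polynomial $N$, and runs a trial on $0^{|c|}$. It then runs a trial on the first component of the result. The second component of this last trial is $\mathsf{sk}(\kappa)$ with probability at least $\mathbb E[p_0p]/N$.

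It now submits two random $\eta$-bit plaintexts, and outputs $1$ if its candidate key decrypts the challenge to the second. Its advantage is at least $\mathbb E[p_0p]/N-2^{-\eta}$. Hence $\mathbb E[p_0p]$ is negligible, and so is $\varepsilon$. ∎

*Proof of (2).* Mark the given scheme with $\circ$. Its existence implies pseudorandom generators and functions secure against quantum adversaries [17]. Let $F$ be such a function, with $\eta$-bit outputs. We use an unambiguous encoding of tuples, and interpret pairs as 2-tuples.

*The scheme.* Pad or truncate a seed $y$ to $\eta$ bits, and expand it into a seed $y^\circ$, a key $K$, and coins that generate $\mathit{crs}$. Put

$$\mathsf{pk}(y)=(\mathsf{pk}^\circ(y^\circ),\mathit{crs}),\qquad\mathsf{sk}(y)=(\mathsf{sk}^\circ(y^\circ),K,\mathit{crs}).$$

Encryption returns $(0,d)$, where $d$ is a ciphertext of the given scheme. Decryption under $s=(s^\circ,K,\mathit{crs})$ is defined as follows.

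| Input | Condition | Result |
|---|---|---|
| $(0,d)$ | none | $\mathsf{dec}^\circ(d,s^\circ)$ |
| $(1,\mathit{vk},m,\tau)$ | $\tau$ signs $m$ under $\mathit{vk}$ | $F_K(\mathit{vk})$ |
| $(2,\mathit{vk},m,\tau,y,r)$ | $\tau$ signs $m$ under $\mathit{vk}$, and $m=\mathsf{com}(F_K(\mathit{vk});y,r)$ | $s$ |

We also set $\mathsf{dec}(a,\langle s,s\rangle)=F_K(a)$. All other cases return $\bot$. The equations (1) hold.

*The attack.* The attacker reads $\mathit{crs}$ from $t_1$, generates $\mathit{vk}$ and sends it, so that $c=F_K(\mathit{vk})$. On receiving $e=t_2$, it signs $e$ and sends $(1,\mathit{vk},e,\tau)$. Then $b_2$ holds, and the attacker receives $\kappa',r$. It sends $(2,\mathit{vk},e,\tau,\kappa',r)$, which makes $b_3$ true. It accepts if the last message is $\mathsf{true}$.

The attack fails only if signing fails. This has negligible probability, by correctness of the signatures and security of the generator.

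*Security of the scheme.* In the IND-CCA₂ game, replace the expanded seed by random values. Call a query *fatal* if it satisfies the last row of the table, and let Game 1 answer all type-2 queries with $\bot$. The two games agree until a fatal query occurs.

An adversary against the given scheme can simulate Game 1 by choosing $K$ and $\mathit{crs}$ itself. So the advantage in Game 1 is negligible, and it remains to show that fatal queries are unlikely in that game.

Both Game 1 and the detection of fatal queries use $K$ only by evaluating $F_K$. We may therefore replace $F_K$ by a random function $\Phi$. The game can be simulated from $\mathit{crs}$. Hence, except with negligible probability, all validly signed queries with a given $\mathit{vk}$ carry the same message $m$.

In that case, a fatal query implies that the *first* validly signed query with its $\mathit{vk}$ carried a commitment to $\Phi(\mathit{vk})$. Before that first query, the adversary's view is independent of $\Phi(\mathit{vk})$. A string commits to at most one value, so this has probability at most $2^{-\eta}$ for each query. ∎

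Under the assumptions of (2), Corollary 1 shows that $P\sim Q$ has no derivation in $\mathsf{Ax}$. Moreover, no axiom system that is complete for classical validity can be sound against quantum attackers.

## VIII. Arbitrary Reductions

The classical proof of Theorem 2 squares the advantage, whereas the rules of the logic lose only a linear factor. We now determine how much loss a reduction must have for its rewinding to matter.

*a) Games:* A *$k$-round game* $G$ is a classical polynomial-time challenger. It gives the attacker an input $m_0$, receives $a_0$, and plays $k$ further rounds, with answers of a fixed polynomially bounded length. It ends with a payoff in $[-1,1]$, and we require the payoff to be $0$ whenever $a_k=\bot$. The advantage $\mathrm{Adv}_G$ is the absolute value of the expected payoff.

This covers search games. It also covers distinguishing games: on acceptance, pay $1$ or $-1$ according to the hidden bit.

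In this section, the assumption $H$ is any classical polynomial-time challenger with payoff in $[-1,1]$ and any number of rounds. A game is *quantum-hard* if every quantum polynomial-time attacker has negligible advantage.

*b) Reductions:* An *oracle* is a random family of strategies, one for each input $m_0$. It need not be efficient.

**Definition 4.** A *reduction of exponent $\gamma>0$* from $H$ to $G$ is a classical polynomial-time machine $\mathcal R$ for which there are polynomials $q,L$ and a negligible function $\mu$ with the following property. For every oracle $\mathcal O$, the machine makes at most $q(\eta)$ queries, and

$$\mathrm{Adv}_H(\mathcal R^{\mathcal O})\ge\mathrm{Adv}_G(\mathcal O)^\gamma/L(\eta)-\mu(\eta).$$

The queries may be adaptive and may rewind arbitrarily. Their number may not grow as the advantage of $\mathcal O$ decreases.

**Theorem 3.** *Let $k\ge1$ be a constant, and let $\gamma_k=2^k/(2^k-1)$.*

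1. *If $H$ is quantum-hard and there is a reduction of exponent $\gamma<\gamma_k$ from $H$ to a $k$-round game $G$, then $G$ is quantum-hard.*
2. *If one-shot signatures exist, there is a reduction of exponent $\gamma_k$ from a quantum-hard assumption to a $k$-round game that a quantum polynomial-time attacker wins with overwhelming probability.*

*Proof of (1).* Let $\mathcal A$ be a quantum polynomial-time attacker with advantage $\varepsilon$ against $G$. For each input $m_0$, draw an independent strategy as in Lemma 1.

Let $\delta<1$ be a power of $1/2$. Mark each node of length $i\ge1$ independently, with probability

$$p_i=\delta^{2^{k-i}}.$$

A node is *live* if all its nonempty prefixes are marked. Let $\mathcal O$ answer as the drawn strategies on live nodes, and with $\bot$ elsewhere.

The path that the game follows with the drawn strategies is live with probability $p_1\cdots p_k=\delta^{2^k-1}$. If it is live, the payoff is unchanged. Otherwise the last answer is $\bot$ and the payoff is $0$. Thus

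$$\mathrm{Adv}_G(\mathcal O)=\delta^{2^k-1}\varepsilon.$$

After increasing $q$, assume that $\mathcal R$ queries prefixes first. A *fork* occurs when it queries two live siblings. We can generate the marks from independent uniform variables $U_1,\dots,U_q\in[0,1]$, by marking the $j$-th distinct nonempty node queried if $U_j<p_i$, where $i$ is its length.

A fork at length $i$ requires $i+1$ distinct variables that lie below $p_1,\dots,p_{i-1},p_i,p_i$ respectively. The product of these numbers is $\delta^{2^k}$, for every $i$. By a union bound, a fork has probability at most $kq^{k+1}\delta^{2^k}$.

Until a fork occurs, the live queries for each input form a single path. A quantum machine $\mathcal B$ can therefore simulate $\mathcal R^{\mathcal O}$ up to the first fork. It starts one copy of $\mathcal A$ for each input queried, and runs each copy only forwards. We obtain

$$\mathrm{Adv}_H(\mathcal B)\ge\frac{\delta^{\gamma(2^k-1)}\varepsilon^\gamma}{L}-2kq^{k+1}\delta^{2^k}-\mu.$$

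Suppose that $\varepsilon\ge\eta^{-c}$ for infinitely many $\eta$. The number $\theta=2^k-\gamma(2^k-1)$ is positive. So we can choose an inverse-polynomial $\delta$ with

$$2kq^{k+1}\delta^\theta\le\frac{\eta^{-c\gamma}}{2L}.$$

For those $\eta$, the advantage of $\mathcal B$ is at least $\delta^{\gamma(2^k-1)}\eta^{-c\gamma}/(2L)-\mu$. This contradicts the hardness of $H$. ∎

*Proof of (2).* Let $H$ be the security game of the one-shot signature scheme. In the game $G_k$, the input is $\mathit{crs}$ and $a_0$ is a key $\mathit{vk}_1$. Each $m_i$ is a uniform $\eta$-bit string, and $a_i=(\tau_i,\mathit{vk}_{i+1})$. The payoff is $1$ if every $\tau_i$ signs $m_i$ under $\mathit{vk}_i$, and $0$ otherwise. The honest quantum signer wins with overwhelming probability.

Given an oracle, let $s_i$ be the probability that the first $i$ signatures are valid, with $s_0=1$. Let $Z_i$ be the probability of the same event, conditioned on the strategies, $\mathit{crs}$ and $m_1,\dots,m_{i-1}$. The variable $Z_i$ vanishes outside an event of probability $s_{i-1}$. By Cauchy–Schwarz,

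$$s_i^2=(\mathbb EZ_i)^2\le s_{i-1}\,\mathbb EZ_i^2.$$

Put $f=\max_i\mathbb EZ_i^2$. Induction gives $s_i\le f^{1-2^{-i}}$ for $i\ge1$, hence $f\ge s_k^{\gamma_k}$.

The reduction picks $i$ uniformly, plays $i-1$ rounds, and queries two independent messages in round $i$. Both signatures are valid with probability at least $\mathbb EZ_i^2$, and the messages coincide with probability $2^{-\eta}$. It therefore wins $H$ with probability at least $s_k^{\gamma_k}/k-2^{-\eta}$. ∎

**Corollary 2.** *Assume that one-shot signatures exist. Let $k(\eta)\to\infty$ be efficiently computable and polynomially bounded. Some $k(\eta)$-round game has a reduction of exponent $1$ from a quantum-hard assumption, and is not quantum-hard.*

*Proof.* For $\varepsilon\in[0,1]$, we have $\varepsilon^{\gamma_k}\ge\varepsilon/\eta-\eta^{-2^k}$. Indeed, if $\varepsilon\ge\eta^{-(2^k-1)}$ then $\varepsilon^{\gamma_k}\ge\varepsilon/\eta$, and otherwise the right side is negative. Since $\eta^{-2^{k(\eta)}}$ is negligible, the reduction for $G_{k(\eta)}$ has exponent $1$, with $L$ a polynomial bound on $\eta\,k(\eta)$. ∎

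## IX. Related Works

The closest work is the logic PQ-BC of Cremers, Fontaine and Jacomme [4], mechanized on top of the Squirrel prover [5]. Baelde et al. [6] revisit the post-quantum foundations of that prover. These works adapt the logic to quantum attackers and provide tools. Theorem 1 keeps the classical rules and changes the reduction extracted from a proof. It does not cover the higher-order features of Squirrel.

Song [9] gives conditions under which classical reductions, notably straight-line ones, remain valid for quantum attackers. Bitansky, Brakerski and Kalai [10] lift non-adaptive reductions for non-interactive problems with a polynomial solution space, using a single copy of the attacker's advice. Theorems 1 and 3 concern interactive games and reductions that rewind adaptively. Quantum rewinding techniques [11], [12] can handle reductions beyond the threshold of Theorem 3, but they need extra structure in the protocol.

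Failures of classical proofs against quantum attackers are known relative to oracles [7] and under LWE [8]. We take from [8] the idea of hiding a test of quantumness inside a primitive. Unclonable signing ability is used against reductions in [10], and its link with rewinding goes back to [7], [13]. What Theorem 2 adds is a fixed formula that is classically valid for *every* IND-CCA₂ implementation.

Our techniques also have precedents.

- Abramsky and Brandenburger [18] show that no-signalling behaviours are signed mixtures of deterministic ones. The operators $\Delta_d$ give such a representation for a sequential attacker. Lemma 4 makes it efficiently usable, and Lemma 5 shows that it supports reasoning up to bad events.
- Attackers that abort at random are used against rewinding simulators by Canetti, Kilian, Petrank and Rosen [19].
- Morgan and Pass [20] limit what linear-preserving reductions can gain by rewinding, in their study of unique signatures.
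- Our Cauchy–Schwarz steps follow the reset lemma of Bellare and Palacio [21].

We know of no earlier general lifting theorem governed by the loss exponent.

## X. Conclusion

For bounded protocols with classical messages, derivations in $\mathsf{Ax}$ and $\mathsf{Ax}^+$ yield straight-line reductions with a linear loss, even when their intermediate games rewind the attacker. Under the assumptions of Theorem 2, derivability is therefore a strictly stronger guarantee than classical validity.

Two questions remain. We do not know whether the exponential dependence on the number of rounds can be avoided for $\mathsf{Ax}$ itself, since Corollary 2 concerns general reductions. Nor do we know whether Theorem 2 can be based on LWE alone.
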